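# Exchangeability by Design: Statistically Robust Tracking of Random References without Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**—Statistical guarantees for controllers built from a learned model and a control contraction metric (CCM) often assume that deployed trajectories are exchangeable with offline data. Feedback generally destroys this property. We show that it can be enforced exactly. We study discrete-time tracking with full state measurements, where the references are generated by the same random input law as the data and the plant is initialized as in the data. Suppose the model admits a locally contracting feedback and mixes under these inputs. We construct a randomized policy with finite look-ahead whose closed-loop trajectory has exactly the law of the offline data, for all time and on every plant. The plant may be discontinuous, stochastic, or have hidden memory. The expected truncated tracking error is bounded by an exponentially decaying term, a constant times the model's offline prediction error, and the probability of being outside the region where mixing is assumed. This yields a conformal tracking certificate that needs no closed-loop data. We also prove three converse results: uniform mixing is necessary for a guarantee that is uniform over initial states, our gain is optimal up to a constant over plants with memory in a range of parameters, and look-ahead cannot be removed.

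## I. Introduction

A central difficulty in learning-based control is that a model is validated on one distribution of trajectories and then used on another. Contraction theory [1] and CCMs [2] bound the tracking error by the model error along the *closed-loop* trajectory. Training and calibration measure the model error along the *offline* trajectories. The second quantity says little about the first, because feedback can move the plant to where the model was never tested.

Cho, Tsukamoto, and Tran [3] train tracking policies by reinforcement learning (RL), with a reward defined by a learned CCM and a look-ahead window on the reference. They observe better robustness to model error than with the myopic contracting policies of [4]. Their robustness theorem [3, Thm. 3] assumes that calibration scores are exchangeable with the closed-loop score. The same issue arises in [5] and is listed as an open challenge in [6]. The underlying question is whether a small offline prediction error can guarantee a small tracking error on the real plant, with no assumption on the plant away from the data.

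Two obvious policies each solve half of this problem. Replaying the reference inputs preserves the data distribution but does not correct errors. Contracting feedback corrects errors but changes the distribution.

In this paper, we construct a policy that does both. The key idea is to carry the feedback entirely in the *dependence* between the plant and a random reference. Viewed without the reference, the applied inputs have the same law as the exploration noise used to collect the data. The plant therefore cannot distinguish deployment from data collection, and the closed-loop model error has exactly its offline distribution.

### A. Contributions

For references generated by the data's input law, and models satisfying the contraction and mixing conditions in Assumptions 1 and 2, our contributions are as follows:

1. We give a tracking policy that is exactly exchangeable with the offline data on every plant.
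2. We bound its tracking error by the offline loss, uniformly in time, and derive a finite-sample conformal certificate.
3. We show that its planning step can be obtained from entropy-regularized RL with a metric reward. Training error affects the constants but never exchangeability.
4. We prove that uniform mixing characterizes when a uniform guarantee of this kind exists. We also give a matching lower bound on the gain and an example on which every policy without look-ahead fails.

### B. Organization

Section II reviews related work, and Section III states the setting. Section IV presents the algorithm, and Section V gives its guarantees and the converse results. Section VI discusses limitations. All proofs are in the Appendix.

### C. Notation

| Symbol | Description |
|---|---|
| $x_k,u_k$ and $x_k^*,u_k^*$ | State and input of the plant and of the reference |
| $F_k$, $p$ | Learned model and exploration density |
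| $d$, $\bar d=\min\{d,1\}$ | Distance and truncated distance |
| $e_k$, $\varepsilon$ | One-step residual and offline loss |
| $\rho$, $G$ | Contraction factor and feedback gain relative to the noise |
| $N$, $\nu$ | Look-ahead and planner success probability |
| $\mathrm{KL}$, $\mathrm{TV}$ | Relative entropy and total variation distance (at most $1$) |

## II. Related Works

### A. Statistical Guarantees under Distribution Shift

Conformal prediction is combined with Lyapunov and contraction certificates in [3], [5]–[7]. These works assume exchangeability or calibrate on rollouts of the deployed policy. Mirzaeedodangeh et al. [8], [9] transfer certificates between successive policies using sensitivity bounds and new data in each episode. Srinivasan et al. [10] use weighted calibration, which leaves a total variation coverage gap. Prinster et al. [11] clip the likelihood ratio to a safe policy, and Kang et al. [12] keep the state in regions of high data density.

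These methods bound or limit the shift. To our knowledge, no earlier tracking policy removes it on every plant while bounding the error by the offline loss for all time.

### B. Couplings and Exact Sampling

Our construction draws on several known ideas. Steering two copies of a process together by perturbing the noise, and combining this with mixing, is the method of asymptotic coupling [13], [14]. Wasserstein contraction gives perturbation bounds for Markov chains [15]. Block et al. [16] combine stabilizing controllers, noise, and posterior resampling to analyze imitation learning. In these works the coupling is a tool of analysis. Here it must be executed causally on an unknown plant.

Our acceptance rule is related to speculative decoding [17], especially block verification [18], which also uses a clipped running likelihood ratio. Block verification inspects a whole draft before committing to it, whereas a controller must commit at every step. Carrying information while preserving a marginal law is the principle of perfectly secure steganography [19]. Our RL planner uses the identity between entropy-regularized control and inference [20], together with a standard maximal coupling sampler [21].

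## III. Preliminaries

### A. Dynamical System and Offline Data

Let $(\mathcal X,d)$ be a complete separable metric space. Let $\mathcal U$ be a standard Borel space with a positive probability density $p$ relative to a $\sigma$-finite measure. All maps, kernels, and densities are jointly Borel. The *model* is a known sequence of maps $F_k:\mathcal X\times\mathcal U\to\mathcal X$.

A *plant* is any sequence of kernels that draws $x_{k+1}$ given $(x_{0:k},u_{0:k})$, using its own independent randomness. It is *memoryless* if the kernel depends only on $(k,x_k,u_k)$. The *data law* $\mathbb P_{\rm data}$ is the trajectory law when $x_0$ has a given distribution and each $u_k$ is drawn from $p$ independently of the past. If the data are collected with a baseline feedback plus noise, we absorb the baseline into the model and the plant, and let $u_k$ denote the noise.

We define the residual and the *offline loss* as

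$$e_k=\bar d\big(x_{k+1},F_k(x_k,u_k)\big),\qquad \varepsilon^2=\sup_k\mathbb E_{\rm data}[e_k^2].\tag{1}$$

The *reference* satisfies $x^*_{k+1}=F_k(x_k^*,u_k^*)$. Its inputs are i.i.d. with density $p$ and independent of $(x_0,x_0^*)$. At deployment, $x_0$ has the same marginal law as in the data, and its joint law with $x_0^*$ is arbitrary. A policy observes both states and may randomize. It has *no look-ahead* if $u_k$ does not depend on $u^*_{k+1},u^*_{k+2},\dots$

### B. Contraction and Mixing

Both of our assumptions concern only the model. We describe a tracking feedback as a map $T$ that turns a nominal input $w$ at a nominal state $z$ into an applied input at the state $x$.

**Assumption 1.** There are $\rho\in[0,1)$, $G\ge1$, and bijections $T=T_{k,x,z}$ of $\mathcal U$ such that $T(w)$ has a positive density $q=q_{k,x,z}$ when $w\sim p$. Whenever $d(x,z)\le1$,

$$\mathbb E_{u\sim p}\,d\big(F_k(x,u),F_k(z,T^{-1}u)\big)^2\le\rho^2d(x,z)^2,\tag{2}$$

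$$\mathrm{KL}(p\,\|\,q)\le\tfrac12G^2d(x,z)^2.\tag{3}$$

We divide time into blocks of length $N$. Let $\Phi_j(x,w)$ be the state reached by the model at time $(j+1)N$ from the state $x$ at time $jN$ under $w\in\mathcal U^N$. Write $p_N=p^{\otimes N}$ and set

$$r=\frac{\sqrt{1-\rho^2}}{28G}.$$

**Assumption 2.** There are $N\ge1$ with $\rho^N\le1/4$, a number $\nu\in(0,1]$, a Borel set $\mathcal X_0\subseteq\mathcal X$, and kernels $\Pi_j(dw\mid x,x^*,w^*)$, called the *planner*, with the following properties. For all $x,x^*$, if $w^*\sim p_N$ then $w\sim p_N$. If moreover $x,x^*\in\mathcal X_0$, then

$$\mathbb P\big[d(\Phi_j(x,w),\Phi_j(x^*,w^*))\le r/2\big]\ge\nu.\tag{4}$$

Thus, the model partly forgets its initial state under exploration. Condition (4) can be met, for example, if the $N$-step laws from any two states in $\mathcal X_0$ are within total variation distance $1-\nu$. A discrete-time CCM supplies both assumptions on any bounded region.

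**Lemma 1.** *(CCMs Imply Both Assumptions).* Let $F(x,u)=f(x)+Bu$ on $\mathbb R^n$, with $f$ smooth and $p=\mathcal N(0,\sigma^2I)$. Let $d$ be the distance of a smooth complete Riemannian metric $M$ with $M(x+Bu)=M(x)$. Suppose that, for some $\rho\in[0,1)$ and $G\ge1$, a continuous gain $K(x)$ satisfies

$$(Df+BK)^\top M(f(x))(Df+BK)\preceq\rho^2M(x),\qquad K^\top K\preceq\sigma^2G^2M(x).$$

Then Assumption 1 holds. If $\mathcal X_0$ has diameter at most $D>0$ and $\rho^N\le\min\{1/4,r/(2D)\}$, then Assumption 2 holds with

$$\nu=\tfrac12\exp\Big(-\frac{G^2D^2}{2(1-\rho^2)}\Big).$$

This value of $\nu$ can be very conservative. Consider the chaotic model $F(x,u)=2x+u$ on the flat $n$-torus, with Gaussian inputs and $\sigma\le1$. One can take $\rho=0$ and $G=2/\sigma$. The $N$-step law is a wrapped Gaussian of standard deviation at least $2^{N-1}\sigma$, so $\nu=1/2$ is attained with $N=O(\log(2n/\sigma))$.

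## IV. Main Result: An Algorithm for Exchangeable Tracking

### A. Executing Feedback without Changing the Input Law

In each block, Algorithm 1 chooses a nominal input sequence $w$ with law $p_N$. It then follows the corresponding model trajectory using contracting feedback. An acceptance test removes the bias that this feedback would introduce into the inputs.

**Algorithm 1: Exchangeable Tracking.** At each time $t=jN$:

1. Read $w^*=u^*_{t:t+N-1}$.
2. If $d(x_t,x_t^*)\le r$, *hold*: set $z_t=x_t^*$ and $w_{t:t+N-1}=w^*$. Otherwise, *approach*: set $z_t=x_t$ and draw $w_{t:t+N-1}\sim\Pi_j(\cdot\mid x_t,x_t^*,w^*)$.
3. Set $s_t=1$ and mark the block as active.
4. For $k=t,\dots,t+N-1$, with $T_k=T_{k,x_k,z_k}$ and $q_k=q_{k,x_k,z_k}$:
   - If the block is active, propose $u_k=T_k(w_k)$. Accept it with probability $\min\{1,\,p(u_k)/(s_kq_k(u_k))\}$. On rejection, mark the block as inactive.
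   - If the block is now inactive, draw $u_k$ from the density proportional to $(p-s_kq_k)_+$.
   - Apply $u_k$. In either case, update

$$z_{k+1}=F_k(z_k,T_k^{-1}u_k),\qquad s_{k+1}=\min\Big\{1,\ s_k\frac{q_k(u_k)}{p(u_k)}\Big\}.\tag{5}$$

The weight $s_k$ is the probability that the block is still active, given the situation at the start of the block and the plant's subsequent history. Carrying it forward makes the rejection probability scale with $\sqrt N$ rather than $N$.

### B. Learning the Planner by Reinforcement Learning

Fix a block and omit its index. Let $g(y\mid z)$ be a probability density on $\mathcal X$ that blurs a state $z$ into a goal $y$. The density of blurred endpoints of exploration is

$$Z_x(y)=\int p_N(w)\,g(y\mid\Phi(x,w))\,dw.$$

We train a goal-conditioned stochastic policy $\pi(w\mid x,y)$ on the model to maximize

$$\mathbb E_{y\sim Z_x,\,w\sim\pi}\big[\log g(y\mid\Phi(x,w))+\log p_N(w)-\log\pi(w\mid x,y)\big].$$

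The three terms are a terminal reward, a control cost, and an entropy bonus. If $g$ is Gaussian with covariance proportional to $M(z)^{-1}$, the reward is a negative multiple of $(y-z)^\top M(z)(y-z)$ plus a normalizing term. This is the quadratic form used in the reward of [3]. When $\mathbb E\log Z_x(y)$ is finite, it is the optimal value, and the suboptimality of $\pi$ equals

$$\Delta_x=\mathrm{KL}\big(Z_x(y)\pi(w\mid x,y)\ \big\|\ p_N(w)g(y\mid\Phi(x,w))\big).$$

Define two densities on triples $(w^*,y,w)$ as follows:

$$\mathsf A=p_N(w^*)\,g(y\mid\Phi(x^*,w^*))\,\pi(w\mid x,y),$$

$$\mathsf B=p_N(w)\,g(y\mid\Phi(x,w))\,\pi(w^*\mid x^*,y).$$

Given $w^*$, the *RL planner* draws $(y,w)$ as in $\mathsf A$ and returns $w$ with probability $\min\{1,\mathsf B/\mathsf A\}$. Otherwise, it draws independent triples from $\mathsf B$, keeps each with probability $(1-\mathsf A/\mathsf B)_+$, and returns the $w$ of the first triple kept.

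## V. Theoretical Results: From Offline Loss to Closed-Loop Tracking

### A. Exchangeability and Robustness

Assumptions 1 and 2 are in force in Theorems 1–3 and Corollary 1.

**Theorem 1.** *(Exact Exchangeability).* On every plant, the trajectory $(x_k,u_k)_{k\ge0}$ produced by Algorithm 1 has law $\mathbb P_{\rm data}$.

Define

$$\Gamma=\frac{80\,G\sqrt N}{\nu(1-\rho)},\qquad \eta=\sup_j\Big(\mathbb P_{\rm data}[x_{jN}\notin\mathcal X_0]+\mathbb P[x^*_{jN}\notin\mathcal X_0]\Big).$$

In particular, $\eta=0$ when $\mathcal X_0=\mathcal X$.

**Theorem 2.** *(Stability with Respect to the Offline Loss).* On every plant and for every $k\ge0$, Algorithm 1 satisfies

$$\mathbb E\,\bar d(x_k,x_k^*)\le\Big(1-\frac\nu2\Big)^{\lfloor k/N\rfloor}\,\mathbb E\min\Big\{1,\frac{d(x_0,x_0^*)}{r}\Big\}+\Gamma\varepsilon+\eta.\tag{6}$$

This is an input-to-state stability estimate in which the disturbance is measured under the *offline* distribution. It requires no Lipschitz or small-gain condition on the model error, and it has no explicit dependence on dimension. The policy does not need to know $\varepsilon$.

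For a finite-sample statement, fix a horizon $H=JN$ and give each trajectory the score

$$\varsigma=2\Gamma\Big(\frac1H\sum_{k<H}e_k^2\Big)^{1/2}+\frac1J\sum_{j<J}\mathbf 1\{x_{jN}\notin\mathcal X_0\}.$$

Let $\eta_H^*$ be the fraction of indices $j<J$ with $x^*_{jN}\notin\mathcal X_0$.

**Theorem 3.** *(Conformal Certificate from Offline Data).* Let $\alpha,\beta\in(0,1)$. Take $N_{\rm cal}$ independent trajectories from $\mathbb P_{\rm data}$, not used in designing the model or the policy. Let $\mathbf Q$ be the $\lceil(1-\alpha)(N_{\rm cal}+1)\rceil$-th smallest among their scores and $\infty$. On every plant, with probability at least $1-\alpha-2\beta$ over calibration and deployment,

$$\frac1H\sum_{k<H}\bar d(x_k,x_k^*)\le\mathbf Q+\eta_H^*+2\Gamma\sqrt{\frac{\log(e/\beta)}{J}}.$$

The hardware experiments in [3] use references recorded on the robot, which need not be feasible for the model. Recorded references can also be handled.

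**Corollary 1.** *(Recorded References).* Suppose the reference is instead generated under i.i.d. inputs from $p$ by any plant with offline loss $\varepsilon^*$. Suppose its states are also visible one block ahead. After the preprocessing described in the proof, Theorem 1 holds, and (6) holds with the additional term $\sqrt N\,\Gamma\varepsilon^*$.

The next result shows that the planner needs only a constant level of training accuracy.

**Theorem 4.** *(Approximately Optimal RL Suffices).* For every $\pi$, the RL planner maps $p_N$ to $p_N$ and uses at most one extra triple in expectation. Suppose that $g(\cdot\mid z)$ puts mass at most $\xi$ on $\{y:d(y,z)>r/4\}$ for every $z$. Suppose also that $\Delta_x\le\Delta$ and $\mathrm{TV}(Z_x,Z_{x^*})\le\tau$ for all $x,x^*\in\mathcal X_0$. Then (4) holds with

$$\nu=1-\tau-\sqrt{2\Delta}-2\xi.$$

### B. Necessity and Optimality

The following results apply to arbitrary policies, whether or not they are exchangeable.

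**Theorem 5.** *(Mixing Characterizes Statistical Robustness).* Consider a time-invariant model satisfying Assumption 1, where $\mathcal X$ contains two points at distance at least $1$. The following are equivalent:

(i) Assumption 2 holds with $\mathcal X_0=\mathcal X$ for some $N$ and $\nu$.

(ii) There are $\beta_k\to0$, $\Gamma_0\ge1$, and a policy with possibly unlimited look-ahead such that $\mathbb E\,\bar d(x_k,x_k^*)\le\beta_k+\Gamma_0\varepsilon$ for all $k$, all deterministic initial pairs, and all plants.

(iii) Statement (ii) holds for memoryless plants.

Under (iii), one can take $\nu=1/(8\Gamma_0^2)$ and any $N$ with $\rho^N\le1/4$ and $\beta_N,\beta_{N+1}\le r/16$.

A bound in terms of closed-loop residuals has a gain of order $1/(1-\rho)$. The additional factor $G\sqrt N$ in (6) is unavoidable when only the offline loss is controlled.

**Theorem 6.** *(Optimality of the Gain).* Let $\rho\in[0,1)$, $N\ge2$, $\rho^N\le1/4$, and $1\le G\le\sqrt N$. There is a periodic linear model on $\mathbb R^2$ with Gaussian inputs that satisfies Assumptions 1 and 2 with these constants, $\nu=1$, and $\mathcal X_0=\mathcal X$. For every $\varepsilon\in(0,1]$, there is a plant with memory and offline loss at most $\varepsilon$ on which every policy satisfies, almost surely,

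$$\liminf_{H\to\infty}\frac1H\sum_{k<H}\bar d(x_k,x_k^*)\ge10^{-3}\min\Big\{1,\frac{G\sqrt N\,\varepsilon}{1-\rho}\Big\}.$$

Finally, we identify a precise sense in which myopic policies are more vulnerable to model error, as suggested in [3].

**Theorem 7.** *(Look-Ahead Cannot Be Removed).* Fix $H\ge1$ and $\alpha\in(0,1)$. There are a smooth, fully actuated, $2$-periodic model on a flat $3$-torus, a plant that differs from it only by input saturation, and an initial pair, such that:

(a) Assumptions 1 and 2 hold with $\rho=0$, $N=2$, $\nu=1$, and $\mathcal X_0=\mathcal X$. Algorithm 1 achieves $\mathbb E\,\bar d(x_k,x_k^*)\le2^{-\lfloor k/2\rfloor}+\alpha$ for all $k$.

(b) Every policy with no look-ahead has $d(x_k,x_k^*)\ge1$ for all $k\le H$, with probability at least $1-\alpha$.

Part (b) includes the feedback that cancels the error in one step on the model. On the model, that feedback is contracting, and it is optimal for every discount factor and every reward that decreases with distance.

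## VI. Conclusions

For references generated by the exploration law, exchangeability can be enforced by the controller. Given contraction and mixing of the model, this turns an offline prediction loss into a tracking guarantee for all time on arbitrary plants.

The guarantee averages over the reference and the policy's randomization, so it does not certify each fixed reference. Because the marginal trajectory law is unchanged, the plant is exactly as safe as it was during data collection. Convergence occurs on the time scale $N/\nu$, which can be much longer than the contraction time. We also assume full state measurements and a known exploration density, and we report no experiments. Output feedback and the optimal gain over memoryless plants remain open.

## Appendix: Omitted Proofs

*Proof of Lemma 1:* Choose a minimizing geodesic $c:[0,1]\to\mathbb R^n$ from $z$ to $x$, measurably in its endpoints, and let $\kappa(t)=\int_0^tK(c)c'$. The curve $f(c(t))+B(w+\kappa(t))$ joins $F(z,w)$ to $F(x,w+\kappa(1))$. Its velocity is $(Df+BK)c'$, and the metric along it equals $M(f(c(t)))$. Its length is therefore at most $\rho\,d(x,z)$. Also, $\|\kappa(1)\|\le\sigma G\,d(x,z)$. Hence $T(w)=w+\kappa(1)$ satisfies (2) and (3), and it contracts for every $w$ at all distances.

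Apply this feedback on the model from $x$ to track the trajectory generated by $(x^*,w^*)$. The resulting inputs $\tilde w$ are a causal bijection of $w^*$, and the endpoints are within $\rho^ND\le r/2$. Under the law $Q$ of $\tilde w$, the $k$-th input is conditionally Gaussian with covariance $\sigma^2I$ and mean of norm at most $\sigma G\rho^kD$. The chain rule gives

$$\mathrm{KL}(p_N\|Q)\le\frac{G^2D^2}{2(1-\rho^2)}.$$

Replace $\tilde w$ by $w\sim p_N$ through a maximal coupling. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ [22, Lem. 2.6] gives $\mathbb P[w=\tilde w]\ge\nu$. $\square$

We next establish two lemmas about a single block, relabeling its starting time as $0$. Let $\mathcal F$ contain everything generated before the block, including $x_0$ and $x_0^*$ but not the block's reference inputs. Set

$$\mathcal H_k=\mathcal F\vee\sigma(x_{0:k},u_{0:k-1}).$$

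By (5), $z_k$, $s_k$, and $q_k$ are $\mathcal H_k$-measurable. Let $A_k$ be the event that no proposal is rejected before step $k$.

**Lemma 2.** *(Input Law).* For $k\le N$, we have $\mathbb P[A_k\mid\mathcal H_k]=s_k$. For $k<N$, the input $u_k$ has density $p$ given $\mathcal H_k$.

*Proof of Lemma 2:* The first claim holds at $k=0$. Assume it at $k$. In both modes, $w\sim p_N$ given $\mathcal F$. The history $\mathcal H_k$ and the event $A_k$ are generated from $\mathcal F$, $w_{0:k-1}$, and independent randomness. Hence $w_k$ has density $p$ given both of them.

Given $\mathcal H_k$, the density of $u_k$ on the event $A_{k+1}$ is therefore

$$s_kq_k\min\{1,\,p/(s_kq_k)\}=\min\{s_kq_k,\,p\}.$$

The complementary event has probability $1-\int\min\{s_kq_k,p\}=\int(p-s_kq_k)_+$. On it, $u_k$ is drawn proportionally to $(p-s_kq_k)_+$, so it contributes exactly that density. The two contributions sum to $p$. Bayes' rule gives

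$$\mathbb P[A_{k+1}\mid\mathcal H_k,u_k]=\min\{1,\,s_kq_k(u_k)/p(u_k)\}=s_{k+1}.$$

Given $(\mathcal H_k,u_k)$, the state $x_{k+1}$ is independent of $A_{k+1}$. This completes the induction. $\square$

*Proof of Theorem 1:* By Lemma 2, every $u_k$ has density $p$ given the plant's entire history. The initial law and the plant kernels are those that define $\mathbb P_{\rm data}$. These conditional laws determine the trajectory law. $\square$

In the next lemma, probabilities and $L^2$ norms $\|\cdot\|$ are conditional on $\mathcal F$. Define

$$D_k=d(x_k,z_k),\qquad \theta=\inf\{k\le N:D_k>1\},\qquad a_k=\min\{D_k,1\}\,\mathbf 1\{\theta\ge k\},$$

with $\inf\emptyset=\infty$. Let $E=(\sum_{k<N}\|e_k\|^2)^{1/2}$ and $\mathcal G=A_N\cap\{\theta>N\}$. On $\mathcal G$, the sequence $z_k$ is the model trajectory driven by $w$, and $D_k=a_k$. Note that $D_0\le r<1$ in both modes.

**Lemma 3.** *(One-Block Estimate).* For $k\le N$,

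$$\|a_k\|\le\rho^kD_0+\frac{E}{\sqrt{1-\rho^2}},\qquad \mathbb P[\mathcal G^c]\le7G\Big(\frac{D_0}{\sqrt{1-\rho^2}}+\frac{E}{1-\rho}\Big).$$

*Proof of Lemma 3:* The triangle inequality and (5) give

$$a_{k+1}\le\mathbf 1\{\theta>k\}\,d\big(F_k(x_k,u_k),F_k(z_k,T_k^{-1}u_k)\big)+e_k.$$

By Lemma 2 and (2), it follows that $\|a_{k+1}\|\le\rho\|a_k\|+\|e_k\|$. Iteration and the Cauchy–Schwarz inequality give the first claim. Young's convolution inequality gives

$$R:=\Big(\sum_{k\le N}\|a_k\|^2\Big)^{1/2}\le\frac{D_0}{\sqrt{1-\rho^2}}+\frac E{1-\rho}.$$

Since $a_\theta=1$ on $\{\theta\le N\}$, we have $\mathbb P[\theta\le N]\le\min\{1,R^2\}\le R$.

By Lemma 2,

$$L_k=\prod_{i<\min\{k,\theta\}}\frac{q_i(u_i)}{p(u_i)}$$

is a positive martingale with mean one. Using $1-t\le-\log t$ and (3),

$$h^2:=\mathbb E(\sqrt{L_N}-1)^2=2\,\mathbb E[1-\sqrt{L_N}]\le\mathbb E[-\log L_N]\le\tfrac12G^2R^2.$$

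The process $(\sqrt{L_k}-1)^2$ is a submartingale. Let $Y=\max_{k\le N}|\sqrt{L_k}-1|$. Doob's inequality gives $\mathbb P[Y\ge t]\le\min\{1,h^2/t^2\}$, and integration gives $\mathbb EY\le2h$.

On $\{\theta>N\}$, induction in (5) shows that

$$s_N=\frac{L_N}{\max_{k\le N}L_k}\ge\Big(\frac{(1-Y)_+}{1+Y}\Big)^2\ge1-4Y.$$

Lemma 2 now yields

$$\mathbb P[\mathcal G^c]=\mathbb P[\theta\le N]+\mathbb E\big[\mathbf 1\{\theta>N\}(1-s_N)\big]\le R+8h\le7GR.\qquad\square$$

*Proof of Theorem 2:* Write $\mathcal F_j$ and $E_j$ for the quantities above in block $j$. Let $V_j=\min\{1,d(x_{jN},x_{jN}^*)/r\}$, and let $I_j$ indicate that $x_{jN}$ or $x_{jN}^*$ lies outside $\mathcal X_0$.

In hold mode, $D_0=rV_j$, and $z_k=x_k^*$ on $\mathcal G$. Thus $V_{j+1}\le a_N/r+\mathbf 1_{\mathcal G^c}$. Lemma 3, the definition of $r$, and $\rho^N\le1/4$ give

$$\frac{\|a_N\|}r\le\frac{V_j}4+\frac{28GE_j}{1-\rho},\qquad \mathbb P[\mathcal G^c\mid\mathcal F_j]\le\frac{V_j}4+\frac{7GE_j}{1-\rho}.$$

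In approach mode, $V_j=1$ and $D_0=0$, so these two bounds hold without the terms $V_j/4$. Moreover,

$$V_{j+1}\le\min\Big\{1,\frac{d(\Phi_j(x_{jN},w),x^*_{(j+1)N})}r\Big\}+\frac{a_N}r+\mathbf 1_{\mathcal G^c}.$$

By (4), the first term has conditional mean at most $1-\frac\nu2(1-I_j)$. Since $\nu\le1$, both modes satisfy

$$\mathbb E[V_{j+1}\mid\mathcal F_j]\le\Big(1-\frac\nu2\Big)V_j+\frac\nu2I_j+\frac{35GE_j}{1-\rho}.\tag{7}$$

For any time $k$ in block $j$, we also have

$$\mathbb E[\bar d(x_k,x_k^*)\mid\mathcal F_j]\le V_j+\frac{8GE_j}{1-\rho}.\tag{8}$$

This is immediate in approach mode. In hold mode, it follows from $\bar d\le a_k+\mathbf 1_{\mathcal G^c}$, Lemma 3, and $r+1/4\le1$.

Theorem 1 and Jensen's inequality give $\mathbb EE_j\le\sqrt N\varepsilon$ and $\mathbb EI_j\le\eta$. Iterating (7),

$$\mathbb EV_j\le\Big(1-\frac\nu2\Big)^j\mathbb EV_0+\eta+\frac{70G\sqrt N\varepsilon}{\nu(1-\rho)}.$$

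Substituting this into (8) proves (6). $\square$

*Proof of Theorem 3:* Let $C_j$ and $\ell_j$ be the averages of $\bar d(x_k,x_k^*)$ and $e_k^2$ over block $j$. Put $m_j=\mathbb E[\ell_j\mid\mathcal F_j]=E_j^2/N$. By (7) and (8), the variable $W_j=C_j+\frac2\nu V_{j+1}\in[0,3/\nu]$ satisfies

$$\mathbb E[W_j\mid\mathcal F_j]\le\tfrac2\nu V_j+I_j+\Gamma\sqrt{m_j}.$$

Sum over $j<J$ and apply the Azuma–Hoeffding inequality. With probability at least $1-\beta$,

$$\frac1J\sum_jC_j\le\frac2{\nu J}+\frac1J\sum_jI_j+\Gamma\Big(\frac1J\sum_jm_j\Big)^{1/2}+\frac3\nu\sqrt{\frac{\log(1/\beta)}{2J}}.$$

Since $\ell_j\in[0,1]$, we have $\mathbb E[e^{-\ell_j}\mid\mathcal F_j]\le1-m_j/2\le e^{-m_j/2}$. Hence $\exp\sum_j(m_j/2-\ell_j)$ has mean at most one. By Markov's inequality, with probability at least $1-\beta$,

$$\sum_jm_j\le2\sum_j\ell_j+2\log(1/\beta).$$

Because $1/\nu\le\Gamma/80$, these two bounds imply the claim with the deployed score $\varsigma$ in place of $\mathbf Q$. By Theorem 1, the deployed and calibration scores are i.i.d. With ties broken at random, the rank of $\varsigma$ is uniform, so $\mathbb P[\varsigma\le\mathbf Q]\ge1-\alpha$. A union bound completes the proof. $\square$

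*Proof of Corollary 1:* In each block, set $y_0=x_0^*$ and $\tilde w_k=T^{-1}_{k,x_k^*,y_k}u_k^*$. Since $T$ is a bijection, the conditional law of $\tilde w_k$ is at distance $\mathrm{TV}(p,q_{k,x_k^*,y_k})$ from $p$. By (3) and Pinsker's inequality, this is at most $G\,d(x_k^*,y_k)/2$ when $d(x_k^*,y_k)\le1$.

Replace $\tilde w_k$ by $w_k^*\sim p$ through a conditional maximal coupling, and set $y_{k+1}=F_k(y_k,w_k^*)$. Run Algorithm 1 with this $w^*$. It has law $p_N$ given $\mathcal F$. Therefore Theorem 1 holds, and so do (7) and (8) with $y$ in place of $x^*$ within the block.

Call it a *failure* if $w_k^*\ne\tilde w_k$ or $d(x_k^*,y_k)>1$. Let $b_k=\bar d(x_k^*,y_k)$ if there is no failure before step $k$, and $b_k=0$ otherwise. As in Lemma 3, now with unconditional norms, $\|b_{k+1}\|\le\rho\|b_k\|+\varepsilon^*$. Hence

$$\|b_k\|\le\min\Big\{\frac{\varepsilon^*}{1-\rho},\frac{\sqrt N\varepsilon^*}{\sqrt{1-\rho^2}}\Big\},\qquad \mathbb P[\text{failure}]\le\Big(\frac G2+1\Big)\sum_{k=1}^N\|b_k\|\le\frac{2GN\varepsilon^*}{1-\rho}.$$

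Replacing $y$ by $x^*$ thus adds at most $30GN\varepsilon^*/(1-\rho)$ to the expectation of (7), and at most $3GN\varepsilon^*/(1-\rho)$ to that of (8). After iteration, the total addition is at most $\sqrt N\,\Gamma\varepsilon^*$. $\square$

*Proof of Theorem 4:* Accepted first draws contribute the density $\min\{\mathsf A,\mathsf B\}$. Rejection has probability $t=\mathrm{TV}(\mathsf A,\mathsf B)$. If $t>0$, rejection is followed by $1/t$ draws on average, and the triple kept has density $(\mathsf B-\mathsf A)_+/t$. The final triple therefore has law $\mathsf B$, whose $w$-marginal is $p_N$.

By Pinsker's inequality, $\mathsf A$ is within $\sqrt{\Delta/2}$ in total variation of

$$Z_{x^*}(y)\,\pi(w^*\mid x^*,y)\,\pi(w\mid x,y).$$

The same holds for $\mathsf B$ with $Z_x$ in place of $Z_{x^*}$. Hence $t\le\tau+\sqrt{2\Delta}$.

The event $d(y,\Phi(x^*,w^*))>r/4$ has $\mathsf A$-mass at most $\xi$, and the event $d(y,\Phi(x,w))>r/4$ has $\mathsf B$-mass at most $\xi$. Removing both from $\min\{\mathsf A,\mathsf B\}$ leaves mass at least $1-t-2\xi$. On what remains, the endpoints are within $r/2$. $\square$

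*Proof of Theorem 5:* Theorem 2 shows that (i) implies (ii), which clearly implies (iii). Assume (iii), take $N$ as stated, and fix $(x,x^*)$. Let $P$ and $P^*$ be the model's $N$-step laws from these states under exploration. Let $\mu$ be the law of $(x_N,x_N^*)$ when the policy runs on the model itself. Its second marginal is $P^*$, and we call its first marginal $Q$.

Choose $a,b\in\mathcal X$ with $d(a,b)\ge1$, and a Borel set $A$. Consider the memoryless plant that agrees with the model except that, if $x_N\in A$, it draws $x_{N+1}$ uniformly from $\{a,b\}$. Its loss satisfies $\varepsilon^2\le P(A)$, and its expected tracking error at time $N+1$ is at least $Q(A)/2$. With $\Lambda=4\Gamma_0^2$, statement (iii) gives

$$Q(A)\le2\beta_{N+1}+2\Gamma_0\sqrt{P(A)}\le\tfrac18+\tfrac14+\Lambda P(A).$$

Since $A$ is arbitrary, the measure $Q\wedge\Lambda P$ has mass at least $5/8$. Let $\varphi\le1$ be its density relative to $Q$.

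Applying (iii) to the model and using Markov's inequality gives $\mu[d>r/2]\le1/8$. The measure

$$\Lambda^{-1}\varphi(x_N)\,\mathbf 1\{d(x_N,x_N^*)\le r/2\}\,\mu$$

therefore has mass at least $1/(2\Lambda)$. Its marginals are dominated by $P$ and $P^*$. Complete it to a coupling of $P$ and $P^*$ by adding the normalized product of the remaining marginals.

Draw $w$ and $w^*$ from $p_N$ conditioned on their respective endpoints. The conditional law of $w$ given $w^*$ is the required planner. All densities and disintegrations can be chosen jointly Borel in $(x,x^*)$ because the spaces are standard Borel. $\square$

*Proof of Theorem 6:* Let $x=(y,\zeta)$ with the Euclidean distance, and set $p=\mathcal N(0,1)$ and $\sigma=\sqrt2/G$. Let $c_k=0$ if $N$ divides $k$, and $c_k=1$ otherwise. Define

$$F_k(x,u)=\big(c_k(y+\zeta)+\sigma u,\ c_k\rho\zeta\big).$$

For a state difference $(\delta y,\delta\zeta)$, the feedback $T(w)=w-c_k(\delta y+\delta\zeta)/\sigma$ satisfies Assumption 1. The model forgets its state at the start of each block, so $w=w^*$ satisfies Assumption 2 with $\nu=1$.

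First consider the plant that adds $\varepsilon/\sqrt2$ to $\zeta$ at every step. Under its data law, for $1\le i\le N$, the variable $y_{jN+i}$ is Gaussian with standard deviation $\sigma_i=\sigma\sqrt i$ and mean

$$m_i=\frac{\varepsilon}{\sqrt2}\sum_{l=1}^{i-1}\frac{1-\rho^l}{1-\rho}\ge0.$$

The reference has the same variance and mean zero. Concavity gives $1-\rho^l\ge3l/(4N)$ for $1\le l\le N$. For $i>N/2$, it follows that

$$\sigma_i\ge1,\qquad \frac{m_i}{\sigma_i}\ge\frac{3G\sqrt N\varepsilon}{128(1-\rho)}.$$

Let $\phi(y)=\min\{1,\max\{0,y\}\}$, so that $|\phi(y)-\phi(y^*)|\le\bar d(x,x^*)$. For a standard Gaussian $Z$ and $i>N/2$,

$$\mathbb E\phi(m_i+\sigma_iZ)-\mathbb E\phi(\sigma_iZ)=\int_0^1\mathbb P\Big[\frac{t-m_i}{\sigma_i}<Z\le\frac t{\sigma_i}\Big]dt\ge\frac15\min\Big\{1,\frac{m_i}{\sigma_i}\Big\}.$$

Here we used that the Gaussian density exceeds $1/5$ on $[-1,1]$. For the other values of $i$, the difference is nonnegative.

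The segments $y_{jN+1:(j+1)N}$ are i.i.d. under the data law, as are those of the reference. The running averages of $\phi$ therefore converge almost surely to constants $\bar\phi$ and $\bar\phi^*$, respectively, with

$$\gamma:=\bar\phi-\bar\phi^*\ge\frac3{1280}\min\Big\{1,\frac{G\sqrt N\varepsilon}{1-\rho}\Big\}.$$

Now add a failure mode to the plant. If the running average of $\phi(y_k)$ is below $\bar\phi-\gamma/2$ at any time after $k_0$, the plant sets $\zeta=1$ forever. Choose $k_0$ so that this has probability at most $\varepsilon^2/2$ under exploration. The offline loss is then at most $\varepsilon$.

Consider any policy. If the failure occurs, the time-averaged error tends to $1$, because $\zeta_k^*=0$ for $k\ge1$. If it never occurs, the lower limit of the time-averaged error is almost surely at least $\bar\phi-\gamma/2-\bar\phi^*=\gamma/2$. $\square$

*Proof of Theorem 7:* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $L\ge7$ be an integer, and set $\delta=L^{-2}$. The state is $x=(y,h)\in\mathbb T^2\times\mathbb T$ with $y=(a,b)$, and $d$ is the flat distance divided by $\delta$. The input is $(\omega,v)\in\mathbb T\times\mathbb R^3$. Under $p$, its components are independent, $\omega$ is uniform, and $v\sim\mathcal N(0,\sigma^2I)$. Define

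$$\psi(y,\omega)=\cos(\omega+a)+\cos(2\omega+La)+\cos(3\omega+b)+\cos(4\omega+Lb),$$

$$F_k(x,\omega,v)=\begin{cases}(a,\ b,\ \omega)+v,&k\text{ even},\\ (\omega,\ h+\psi(y,\omega),\ 0)+v,&k\text{ odd}.\end{cases}$$

The plant is the same, except that each component of $v$ is clipped to $[-\delta,\delta]$. Choose any initial pair with $\|y_0-y_0^*\|_\infty\ge3\delta$.

*Part (a).* The model is $3L$-Lipschitz in $x$. Let $T$ keep $\omega$ and shift $v$ by a shortest vector that makes the next states equal. This gives Assumption 1 with $\rho=0$ and $G=\max\{1,3L\delta/\sigma\}$.

For the planner, copy $v_0^*$, $v_1^*$, and $\omega_1^*$, and set

$$\omega_0=\omega_0^*+\psi(y_1^*,\omega_1^*)-\psi(y_1,\omega_1^*),$$

where $y_1$ is computed on the model. The shift does not depend on $\omega_0^*$, so the input law is preserved. The two model states coincide at time $2$, so $N=2$ and $\nu=1$.

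Finally, $\varepsilon^2\le6e^{-\delta^2/(2\sigma^2)}$. For fixed $L$, we thus have $\Gamma\varepsilon\to0$ as $\sigma\to0$. Theorem 2 gives (a) for small $\sigma$.

*Part (b).* Let $\mathcal B$ be the event that $\|v_k^*\|_\infty\le\delta$ for all $k\le H$. Suppose $k$ is even and $\|y_k-y_k^*\|_\infty\ge3\delta$. On $\mathcal B$, we then have $\|y_{k+1}-y_{k+1}^*\|_\infty\ge\delta$.

Write $y,h,\omega$ and $y^*,h^*,\omega^*$ for the values at time $k+1$. On $\mathcal B$, the inequality $\|y_{k+2}-y_{k+2}^*\|_\infty<3\delta$ requires, modulo $2\pi$,

$$|\omega-\omega^*|<5\delta,\qquad |h+\psi(y,\omega)-h^*-\psi(y^*,\omega^*)|<5\delta.$$

Let $\Psi=\psi(y,\cdot)-\psi(y^*,\cdot)$. Since $|\partial_\omega\psi|\le10$, these conditions imply

$$|h-h^*+\Psi(\omega^*)|<55\delta\pmod{2\pi}.\tag{9}$$

With no look-ahead, $\omega^*$ is uniform and independent of $(y,h,y^*,h^*)$. We bound the conditional probability of (9) whenever $\|y-y^*\|_\infty\ge\delta$.

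Some coordinate of $y$ differs from that of $y^*$ by $t\in[\delta,\pi]$. Two harmonics of $\Psi$ then have amplitudes $2|\sin(t/2)|$ and $2|\sin(Lt/2)|$. Either $t\ge1/L$ or $Lt\in[1/L,1]$. The largest amplitude of $\Psi$ is therefore at least $1/(2L)$.

Let $\kappa(t)$ be the supremum of $\mathbb P[|P(\omega^*)-c|\le t]$ over $c\in\mathbb R$ and over zero-mean trigonometric polynomials $P$ of degree at most four with largest amplitude one. Then $\kappa(t)\to0$ as $t\to0$. Otherwise, compactness would give a nonconstant trigonometric polynomial that is constant on a set of positive measure.

Since $|\Psi|\le8$ and $16+110\delta<6\pi$, at most three multiples of $2\pi$ are relevant in (9). Its conditional probability is thus at most $3\kappa(110/L)$. By a union bound, $\|y_k-y_k^*\|_\infty\ge\delta$ for all $k\le H$, except with probability at most

$$3H\kappa(110/L)+\mathbb P[\mathcal B^c].$$

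Choose $L$ large and then $\sigma$ small, so that this is at most $\alpha$ and part (a) holds. $\square$
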